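# Minimax exponents for marginal structural models and dose-response surfaces with time-varying treatments under Hölder smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequentially doubly robust estimators of marginal structural models are efficient when the nuisance functions can be estimated quickly. We determine what can be achieved when they cannot. We assume a fixed number of visits, a bounded outcome, and densities bounded above and below. The covariate densities need not be smooth. At visit $t$, the treatment density and the sequential regression have Hölder orders $\alpha_t$ and $\gamma_t$ in $d_t$ continuous variables, and $\sigma_t=\alpha_t+\gamma_t$. For scalar doses with all $\alpha_t\ge1/2$, the minimax error for a coefficient of a smooth working model is $n^{-\rho+o(1)}$, where

$$\rho=\min_t\min\Big\{\frac12,\ \frac{2\sigma_t}{2\sigma_t+d_t},\ \frac{\sigma_t}{d_t-1}\Big\}.$$

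For any positive orders, efficient root-$n$ inference is possible if $\sigma_t>d_t/2$ at every visit, and the root-$n$ rate is unattainable if $\sigma_t<d_t/2$ at some visit. We also obtain the exponent for categorical treatments, and for a value of the unmodelled dose-response surface. The lower bound for the surface requires nonincreasing $\gamma_t$ and a sufficiently smooth surface.

## 1 Introduction

The effect of a time-varying treatment is described by the dose-response surface $\theta(\bar a)=E[Y(\bar a)]$, where $\bar a=(a_1,\dots,a_\tau)$. A working marginal structural model summarizes this surface by its projection onto a parametric family (Neugebauer and van der Laan, 2007). Martin, Santacatterina and Díaz (2024) constructed a sequentially doubly robust estimator of the projection for multi-valued and continuous treatments. Their work leaves two questions open.

First, their efficiency theorem needs a product of two nuisance errors to be $o_P(n^{-1/2})$ at every visit. One factor comes from a conditional density, and both concern a history whose dimension grows with each visit. Their theory does not say when this condition can be avoided, or what accuracy remains possible without it.

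Second, they ask whether non-parametric methods for the dose-response curve extend to several visits. Kernel methods give upper bounds under nuisance rate conditions (Kallus and Uehara, 2020) or reproducing kernel assumptions (Singh, Xu and Gretton, 2021). These bounds do not identify the cost of time-varying confounding when the nuisance functions are rough.

The closest results concern one visit. For a binary treatment, Robins et al. (2008, 2009, 2017) established the exponent $\min\{1/2,2\sigma/(2\sigma+d)\}$, with an upper bound that needs a sufficiently smooth covariate density. Liu et al. (2017) removed that requirement in the root-$n$ regime. Kennedy et al. (2017) and Bonvini and Kennedy (2022) developed first-order and higher-order estimators for a continuous dose. For several binary treatments, Zhang, Ji and Bradic (2021) obtained sequentially robust inference under sparsity. We know of no matching upper and lower bounds for the longitudinal Hölder problem.

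We give such bounds for a fixed number of visits, a bounded outcome, and bounded but otherwise arbitrary covariate densities that stay away from zero. First, we locate the root-$n$ threshold for the coefficient of a smooth working model. It is a separate condition at each visit, and either nuisance function can supply the smoothness. Second, we find the minimax exponent below the threshold. This result covers all positive orders for categorical treatments, and all $\alpha_t\ge q/2$ for $q$-dimensional doses. Third, we do the same for a value of the surface, with the lower bound subject to the ordering of smoothness in Assumption 3. In the roughest regime the current dose drops out of the effective dimension, while all earlier doses remain in it.

Our estimator starts from the recursion of Luedtke et al. (2017) and Rotnitzky, Robins and Babino (2017). It uses undersmoothed fits from independent samples (Newey and Robins, 2018; McClean et al., 2024). Its series inversion and fine-scale correction are in the spirit of higher-order influence functions. One lower bound adapts the sign mixtures of Robins et al. (2009), localized as in Kennedy et al. (2024). The other matches moments of unknown cell probabilities, an idea used for discrete problems by Ma et al. (2021) and Zeng et al. (2024). Here the matching must also keep every earlier regression, and the surface itself, smooth. We claim no priority for the case of one categorical treatment, which is the classical missing-data problem with a rough design.

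## 2 Notation and statement of the problem

We observe $n$ independent copies of $Z=(L_1,A_1,\dots,L_\tau,A_\tau,Y)$. Each $L_t$ lies in a unit cube of dimension at least one. Either each $A_t$ lies in $[0,1]^q$ with $q\ge1$, or each lies in a fixed finite set with at least two elements, in which case we put $q=0$. Integrals and densities refer to uniform probability measures.

Write $H_t=(\bar L_t,\bar A_{t-1})$ and $X_t=(H_t,A_t)$. Let $d_t$ be the number of continuous coordinates of $X_t$, so that $H_t$ has $d_t-q$. Let $p_t$ be the density of $L_t$ given $X_{t-1}$, and $g_t$ the density of $A_t$ given $H_t$. Define $Q_\tau=E[Y\mid X_\tau]$ and

$$Q_{t-1}(x_{t-1},a_t,\dots,a_\tau)=\int Q_t(x_t,a_{t+1},\dots,a_\tau)\,p_t(l_t\mid x_{t-1})\,dl_t,\qquad \theta=Q_0 .$$

Under the usual identification conditions, $\theta(\bar a)=E[Y(\bar a)]$ (Robins, 1986). Our results concern the observed-data functional $\theta$.

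Fix a constant $M$. A function is *$\gamma$-smooth* if its derivatives in the continuous coordinates, up to order $\lceil\gamma\rceil-1$, are bounded by $M$, and those of the top order are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $M$.

**Assumption 1 (Boundedness and positivity).** $|Y|\le M$, and $M^{-1}\le p_t,g_t\le M$ for all $t$.

**Assumption 2 (Smoothness).** For each $t$, $g_t$ is $\alpha_t$-smooth, and $Q_t$ is $\gamma_t$-smooth in $x_t$ for every value of the later treatments. Here $\alpha_t,\gamma_t>0$, and $\sigma_t=\alpha_t+\gamma_t$.

**Definition 1 (Targets).** We study two targets $\psi$, each with an index $\nu$.

**(C) A working-model coefficient, with $\nu=0$.** Fix a density $\lambda$, a bounded feature vector $\phi$ with $\int\phi\phi^\top\lambda$ nonsingular, and a continuously differentiable $m$ with $m'>0$. If $q\ge1$, let $\phi\lambda$ be infinitely differentiable on the closed cube. The model consists of the laws satisfying Assumptions 1 and 2 for which

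$$\int\{\theta-m(\beta\cdot\phi)\}\phi\lambda\,d\bar a=0$$

has a solution with $\|\beta\|\le M$. The target is $\psi=c\cdot\beta$ for a fixed $c\ne0$.

**(S) A value of the surface, with $\nu=q\tau/s$.** Here $q\ge1$. The model consists of the laws satisfying Assumptions 1 and 2 for which $\theta$ is $s$-smooth. The target is $\psi=\theta(\bar a^0)$ at a fixed interior point.

We take $M\ge|m(0)|+2$, reading $m(0)=0$ in case (S). The minimax risk is $\mathcal R_n=\inf_{\hat\psi}\sup_PE|\hat\psi-\psi|$.

## 3 Sequential regression and first-order estimation

Both targets reduce to functionals of the form

$$U=\int\theta(\bar a)f(\bar a)\prod_{t=1}^\tau K_t(a_t)\,d\bar a .$$

For (C), take $K_t=1$ and $h=1$, and let $f$ run over the components of $\phi\lambda$. For (S), take $f=1$ and $K_t(a)=h^{-q}K((a-a_t^0)/h)$. The kernel $K$ is bounded and compactly supported, integrates to one, and has vanishing moments of degrees $1,\dots,\lceil s\rceil$. Then $|U-\theta(\bar a^0)|=O(h^s)$.

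Define

$$\mathcal I_tF(x_{t-1})=\iint F(x_t)K_t(a_t)p_t(l_t\mid x_{t-1})\,dl_t\,da_t .$$

Put $T_\tau=fQ_\tau$ and $T_{t-1}=\mathcal I_tT_t$, so that $T_0=U$. The function $T_t$ is the integral of $fQ_t\prod_{j>t}K_j$ over the later treatments. It is therefore $\gamma_t$-smooth up to a constant factor that does not depend on $h$.

Given functions $\hat w_t$ and $\hat T_t$, set $\hat D_{\tau+1}=Yf(\bar A)$ and

$$\hat D_t=K_t\hat w_t(\hat D_{t+1}-\hat T_t)+\int K_t\hat T_t\,da_t. \tag{1}$$

Write $D_t$ for this variable when $\hat w_j=1/g_j$ and $\hat T_j=T_j$ for all $j$. Holding the fitted functions fixed, let $T_t^0=E[\hat D_{t+1}\mid X_t]$ and $R_t=T_t^0-T_t$. The next identity is a recursive form of Theorem 1 of Martin et al. (2024).

**Lemma 1 (First-order remainder).** $R_\tau=0$, and

$$R_{t-1}=\mathcal I_t\big[R_t+(\hat w_tg_t-1)(T_t^0-\hat T_t)\big].$$

The usual analysis bounds each product by the product of two $L_2$ errors. With the optimal Hölder rates, that bound is $o(n^{-1/2})$ exactly when

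$$\frac{\alpha_t}{2\alpha_t+d_t}+\frac{\gamma_t}{2\gamma_t+d_t}>\frac12,\qquad\text{that is,}\qquad\alpha_t\gamma_t>\frac{d_t^2}{4}. \tag{2}$$

## 4 Minimax theory

Define

$$\rho=\min\left\{\frac1{2+\nu},\ \ \min_t\frac{2}{2+\nu+d_t/\sigma_t},\ \ \min_t\frac{\sigma_t}{d_t-q}\right\}. \tag{3}$$

The following assumption is used only in the lower bound for (S).

**Assumption 3 (Ordering of smoothness).** $s\ge\gamma_1\ge\dots\ge\gamma_\tau$, and $s\ge\sigma_t$ at every visit with $\sigma_t/d_t<1/(2+\nu)$.

**Theorem 1 (Minimax lower bound).** Consider (C), or (S) under Assumption 3. For every $\varepsilon>0$, $\mathcal R_n\ge n^{-\rho-\varepsilon}$ for all large $n$.

The three terms of (3) have different sources.

- The first is the exponent of a randomized trial.
- The second reflects the shortage of pairs of subjects with nearly equal $X_t$. Such pairs reveal whether $g_t$ and $Q_t$ oscillate together.
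- The third arises because pairs are observed in proportion to the square of the density of $H_t$. Removing the extra factor requires many subjects with nearly equal $H_t$, whatever their current dose.

In particular, $\rho=1/(2+\nu)$ exactly when $\sigma_t/d_t\ge1/(2+\nu)$ for all $t$.

## 5 Construction of a rate-optimal estimator

Fix a small $\kappa\in(0,1)$ and an integer $k\ge\max_t\max(\alpha_t,\gamma_t)$. Let $\eta_t$ and $\xi_t$ be the largest powers of $1/2$ such that

$$\eta_t\le n^{-(1-\kappa)/d_t},\qquad \xi_t\le\min\{\eta_t,\ n^{-(1-\kappa)\rho/\sigma_t}\}.$$

Then $n\eta_t^{d_t}$ and $n\xi_t^{d_t-q}$ are at least a constant times $n^\kappa$. Cells of $X_t$ with side $\xi_t$ may nevertheless be mostly empty.

We use two local fits of a response $W$ at visit $t$. Their cells are cubes of side $\eta$, taken separately for each value of any categorical coordinates.

- $\mathrm{Reg}_\eta[W]$ is the cellwise least squares regression of $W$ on polynomials in $X_t$ of degree at most $k$ in each coordinate.
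- $\mathrm{Den}_\eta[W]$ estimates $g_t\,E[W\mid X_t]$. Take an orthonormal basis $(e_j)$ of the piecewise polynomials in $a_t$ at scale $\eta$. Regress each $We_j(A_t)$ cellwise on polynomials in $H_t$, multiply the fit by $e_j(a_t)$, and sum over $j$. All degrees here are at most $2k$ in each coordinate.

Split the data into a training half and an evaluation half. Every call to Reg or Den uses a fresh training subsample, whose size is Poisson with mean $n'=n/\log^2n$. A fit is set to zero on a cell if its Gram matrix, in an orthonormal basis and divided by $n'$, has an eigenvalue below $M^{-2\tau}/2$.

**Step 1.** For each $t$, compute independent copies $\hat g_t^{(i)}$ of $\mathrm{Den}_{\eta_t}[1]$, and set

$$\hat w_t=\frac1{2M}\sum_{j=0}^{\lceil\log^{3/2}n\rceil}\ \prod_{i=1}^j\Big(1-\frac{\hat g_t^{(i)}}{2M}\Big).$$

Let $\hat w_t'$ be an independent copy of $\hat w_t$.

**Step 2.** For $t=\tau,\dots,1$, set $\hat T_t=\mathrm{Reg}_{\eta_t}[\hat D_{t+1}]$ and define $\hat D_t$ by (1).

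**Step 3.** For each $t$, compute $\hat g_t=\mathrm{Den}_{\xi_t}[1]$ and $\hat G_t=\mathrm{Den}_{\xi_t}[\hat D_{t+1}-\hat T_t]$. Set

$$C_t=K_t\hat w_t\big\{(\hat D_{t+1}-\hat T_t)(\hat w_t'\hat g_t-1)+\hat w_t'\hat G_t\big\}-\int K_t\hat w_t\hat w_t'\hat G_t\hat g_t\,da_t .$$

**Step 4.** On the evaluation half, compute

$$\hat D_1-\sum_{t=1}^\tau\Big(\prod_{j<t}K_j\hat w_j\Big)C_t. \tag{4}$$

Exchange the two halves, and let $\hat U$ be the average of all $n$ values.

**Step 5.** For (S), return $\hat\psi=\hat U$. For (C), return $c\cdot\hat\beta$, where $\hat\beta$ minimizes $\|\hat U-\int m(b\cdot\phi)\phi\lambda\|$ over $\|b\|\le M+1$.

The subsamples have total expected size $o(n)$. They exhaust a training half with exponentially small probability, and in that event we return zero. We may therefore analyze the procedure as if the training data were unlimited.

Below, $\lesssim$ hides powers of $\log n$ and constants that are uniform over the model.

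**Lemma 2 (Bias and variance).** There is $\kappa_0>0$ such that

$$|ER_0|\lesssim\sum_t\eta_t^{\sigma_t},\qquad n\operatorname{Var}R_0+E(\hat D_1-D_1)^2\lesssim n^{-\kappa_0}h^{-q\tau}. \tag{5}$$

The average $\hat U^\circ$ of (4) over one evaluation half satisfies

$$|E\hat U^\circ-U|\lesssim\sum_t\xi_t^{\sigma_t}+\sum_{j\le t}\eta_j^{\alpha_j}\eta_t^{\sigma_t},\qquad
\operatorname{Var}\hat U^\circ\lesssim\frac1{nh^{q\tau}}\sum_t\Big(1+\frac1{n\xi_t^{d_t}}\Big). \tag{6}$$

**Theorem 2 (Attainment of the exponent).** Suppose $\alpha_t\ge q\rho$ for all $t$. For (S), take $h=n^{-\rho/s}$. Then

$$\sup_PE|\hat\psi-\psi|\lesssim n^{-(1-\kappa)\rho}.$$

Consequently $\mathcal R_n=n^{-\rho+o(1)}$ for (C), and for (S) under Assumption 3.

Since $\rho\le1/2$, the condition holds whenever all $\alpha_t\ge q/2$. It is vacuous for categorical treatments, for which $\rho=\min\{1/2,\min_t\sigma_t/d_t\}$.

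**Theorem 3 (Efficiency and weak convergence).** Suppose $\sigma_t/d_t>1/(2+\nu)$ for all $t$. Choose $\kappa$ so that $(1-\kappa)\sigma_t/d_t>1/(2+\nu)$ for all $t$, and set every $C_t$ to zero.

(i) For (C), the risk is $O(n^{-1/2})$ uniformly over the model. At each law,

$$\sqrt n(\hat\beta-\beta)\rightsquigarrow N\big(0,\ \Gamma^{-1}\operatorname{Var}(D_1)\Gamma^{-1}\big),\qquad\Gamma=\int m'(\beta\cdot\phi)\phi\phi^\top\lambda .$$

The sample covariance of the values of $\hat D_1$ is consistent for $\operatorname{Var}(D_1)$.

(ii) For (S), the bandwidth $h=n^{-1/(2s+q\tau)}$ gives risk $O(n^{-s/(2s+q\tau)})$ uniformly over the model. Suppose this bandwidth is divided by $\log n$ and $\operatorname{Var}(Y\mid X_\tau)$ is bounded away from zero. Then $\sqrt n(\hat\psi-\psi)$, divided by the sample standard deviation of the values of $\hat D_1$, converges to $N(0,1)$.

The covariance in (i) is the non-parametric efficiency bound of Martin et al. (2024, Theorem 2). Thus (2) can be replaced by $\alpha_t+\gamma_t>d_t/2$, and Theorem 1 shows that this threshold cannot be lowered. The estimator in Theorem 3 does not need to know which nuisance function is the smoother one at any visit.

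## 6 Illustrative example

Suppose each visit contributes one continuous covariate and one scalar dose, so that $d_t=2t$. With eight visits and Lipschitz treatment densities, (2) requires $\gamma_8>64$. Theorem 3 requires $\gamma_8>7$.

The table gives the exponents when $\alpha_t=3$ and $\gamma_t=1$ at every visit.

| Visits $\tau$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| Coefficient, product-of-errors bound | 0.467 | 0.314 | 0.238 | 0.192 |
| Coefficient, minimax | 0.500 | 0.500 | 0.364 | 0.267 |
| Surface with $s=4$, minimax | 0.400 | 0.333 | 0.286 | 0.250 |

The order of the variables matters. If all eight covariates precede one eight-dimensional treatment, with the same Hölder orders, Theorem 2 gives the exponent $1/3$ for the coefficient. When covariates and doses alternate, the exponent is $4/15$.

## 7 Discussion

Under the conditions of Theorem 2, the minimax exponent is set by the hardest visit. Roughness of the treatment density at one visit does not combine with roughness of the regression at another. This is a minimax counterpart of sequential double robustness.

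Several questions remain. At and below the threshold, our bounds agree only up to $n^{o(1)}$. For continuous treatments below the threshold, we have not determined the exponent when some $\alpha_t<q\rho$. Without Assumption 3 we claim only the upper bounds for the surface. The tuning uses the smoothness orders and $M$, and the constants depend on $\tau$. The many subsamples serve the proof, and we have not studied finite-sample performance.

# Supplementary Material

## A First-order remainder (Lemma 1)

Condition (1) first on $X_t$ and then on $X_{t-1}$. This gives

$$T^0_{t-1}=\mathcal I_t\big[\hat w_tg_t(T_t^0-\hat T_t)+\hat T_t\big].$$

Subtract $T_{t-1}=\mathcal I_tT_t$. ∎

## B Bias and variance (Lemma 2)

### B.1 Random functions and local fits

For a random function $F$, define

$$S(F)=\sup_xEF(x)^2,\qquad V(F)=n\sup_{\|\omega\|_2\le1}\operatorname{Var}\int F\omega ,$$

where $\omega$ is deterministic. The map $\sqrt V$ is a seminorm. A deterministic linear operator multiplies $V$ by at most its squared $L_2$ norm, and adding unused arguments does not increase $V$. If $F$ and $F'$ are independent, then

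$$V(FF')\le V(F)S(F')+\|EF\|_\infty^2V(F'). \tag{7}$$

To see this, condition on $F'$. The conditional variance of $\int FF'\omega$ is at most $V(F)\|F'\omega\|_2^2/n$, and the conditional mean is $\int F'(EF)\omega$.

**Lemma 3 (Local fits).** Let $W$ be a random function of $Z$, independent of the fitting subsample. Let $W^0$ be its regression on $X_t$ with the function held fixed. Suppose $E[W^2\mid X_t]\le v$, where the expectation also averages over the function. Consider either

- $F=\mathrm{Reg}_\eta[W]$ and $F^0=W^0$, with $n\eta^{d_t}\gtrsim n^\kappa$; or
- $F=\mathrm{Den}_\eta[W]$ and $F^0=g_tW^0$, with $n\eta^{d_t-q}\gtrsim n^\kappa$.

Let $\delta$ be the uniform distance from $EF^0$ to the piecewise polynomials used in the fit. For every fixed $A>0$,

$$\|EF-EF^0\|_\infty\lesssim\delta+n^{-A}\|EF^0\|_\infty,\qquad V(F)\lesssim v+V(W^0), \tag{8}$$

$$\operatorname{Var}F(x)\lesssim\frac{V(F)}{n\eta^{d_t}},\qquad
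\operatorname{Var}\int F(h_t,a)\omega(a)\,da\lesssim\frac{V(F)\|\omega\|_2^2}{n\eta^{d_t-q}}. \tag{9}$$

*Proof.* Consider a regression cell of volume $\mathsf v$ with orthonormal basis vector $\mathbf e$. Then $\|\mathbf e\|^2\le C/\mathsf v$. The population Gram matrix has eigenvalues in $[M^{-2\tau},M^{2\tau}]$. By Bernstein's inequality for Poisson sums, the eigenvalue check fails with probability at most $C\exp(-n'\mathsf v/C)$. This is smaller than any power of $1/n$.

Let $\mathcal Lu$ be the expected fit of a deterministic function $u$ of the regressors. When the check succeeds, the squared norm of the fitted coefficients is at most $C\sum_iu(X_i)^2/n'$, where the sum is over the cell. Hence $\mathcal L$ is bounded on $L_2$ of each cell. By equivalence of norms on polynomials, it is also bounded in the supremum norm. On a polynomial it acts as multiplication by the probability that the check succeeds.

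Given the function $W$, the mean of Reg is $\mathcal LF^0$. The mean of Den is $(\mathcal L\otimes\Pi)F^0$, where $\Pi$ is the piecewise polynomial projection in $a_t$, which is bounded in both norms. This proves the first part of (8). It also shows that the conditional mean contributes $O(V(W^0))$ to $V(F)$.

For the conditional variance, let $\mathbf c$ be the population least squares coefficient in a cell. When the check succeeds, $\hat{\mathbf c}-\mathbf c$ is a matrix of bounded norm times the centered Poisson sum

$$\frac1{n'}\sum_i\mathbf e(X_i)\{W_i-\mathbf c\cdot\mathbf e(X_i)\}.$$

When it fails, $\hat{\mathbf c}-\mathbf c=-\mathbf c$. Averaging also over $W$ gives $E\|\hat{\mathbf c}-\mathbf c\|^2\lesssim v/n$. Given $W$, different cells are independent. Summing their variances proves the second part of (8) for Reg.

For Den, write the projection of a test function $\omega$ over a cell of $H_t$ as $\sum_i\mathbf e_i(h_t)\omega_i(a_t)$. The number of terms is bounded. The cell contributes to $\int F\omega$ the sum over $i$ of the $i$th regression coefficient of $W\omega_i(A_t)$. That response has conditional second moment at most $Mv\|\omega_i\|_2^2$ given $H_t$. The same argument therefore applies.

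Finally, $F$ is a piecewise polynomial. The two quantities in (9) are its integrals against deterministic functions with squared norms $O(\eta^{-d_t})$ and $O(\eta^{-(d_t-q)}\|\omega\|_2^2)$. ∎

### B.2 The inverse densities

Lemma 3 shows that $\hat g_t^{(i)}$ has bias $\lesssim\eta_t^{\alpha_t}$, pointwise variance $\lesssim n^{-\kappa}$, and $V\lesssim1$. For large $n$, the factors $F_i=1-\hat g_t^{(i)}/(2M)$ therefore satisfy $S(F_i)\le\vartheta$ for a constant $\vartheta<1$.

By (7) and induction, $V(F_1\cdots F_j)\le j\vartheta^{j-1}V(F_1)$. The same inequality holds for pointwise variances. The square roots of these bounds are summable in $j$. By independence, $E\hat w_t$ is a truncated geometric series for $1/E\hat g_t^{(1)}$, and its truncation error is smaller than any power of $1/n$. Writing $u_t=g_tE\hat w_t-1$, we obtain

$$\|u_t\|_\infty\lesssim\eta_t^{\alpha_t},\qquad V(\hat w_t)\lesssim1,\qquad S(\hat w_tg_t-1)\lesssim n^{-\kappa_0}. \tag{10}$$

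Here $\kappa_0\in(0,\kappa]$ is chosen so that $\eta_t^{2\alpha_t}$ and $\eta_t^{2\gamma_t}$ are at most $n^{-\kappa_0}$ for all $t$.

### B.3 The backward recursion

Put $v_t=h^{-q(\tau-t)}$ and $b_t=\sum_{j>t}\eta_j^{\sigma_j}$. We prove by backward induction that

$$\begin{gathered}
\|ER_t\|_\infty\lesssim b_t,\qquad V(R_t)\lesssim n^{-\kappa_0}v_t,\\
E[(\hat D_{t+1}-D_{t+1})^2\mid X_t]\lesssim n^{-\kappa_0}v_t .
\end{gathered}\tag{11}$$

All three quantities vanish at $t=\tau$.

Since $\|K_j\|_1=O(1)$ and $\|K_j\|_2^2=O(h^{-q})$, recursion (1) gives $E[D_{t+1}^2\mid X_t]=O(v_t)$. So (11) at $t$ implies $E[\hat D_{t+1}^2\mid X_t]\lesssim v_t$. Write $z_t=E(T_t^0-\hat T_t)$. Lemma 3 now yields

$$\|z_t\|_\infty\lesssim\eta_t^{\gamma_t}+b_t,\qquad V(\hat T_t)\lesssim v_t,\qquad S(\hat T_t-T_t)\lesssim n^{-\kappa_0}v_t. \tag{12}$$

The function $\hat w_t$ is independent of $\hat T_t$ and of all fits at later visits. Lemma 1 therefore gives

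$$ER_{t-1}=\mathcal I_t[ER_t+u_tz_t]. \tag{13}$$

The operator $\mathcal I_t$ is bounded in the supremum norm, which proves the first bound of (11) at $t-1$.

Apply (7) with $F=T_t^0-\hat T_t$ and $F'=\hat w_tg_t-1$. By (10) and (12), their product has $V\lesssim n^{-\kappa_0}v_t$. The squared $L_2$ norm of $\mathcal I_t$ is $O(h^{-q})$, which proves the second bound.

For the third bound, write

$$\begin{aligned}
\hat D_t-D_t={}&K_t\hat w_t(\hat D_{t+1}-D_{t+1})+K_t(\hat w_t-1/g_t)(D_{t+1}-T_t)\\
&-K_t\hat w_t(\hat T_t-T_t)+\int K_t(\hat T_t-T_t)\,da_t .
\end{aligned}$$

By independence, each term has conditional second moment $\lesssim h^{-q}n^{-\kappa_0}v_t$ given $H_t$. This completes the induction. The case $t=0$ of (11) is (5).

### B.4 Bias after correction

Let $\Omega_t=\prod_{j\le t}K_jp_j$. Then $\|\Omega_t\|_1=O(1)$ and $\|\Omega_t\|_2^2=O(h^{-qt})$. Iterating (13) gives

$$ER_0=\sum_t\int\Omega_tu_tz_t. \tag{14}$$

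Given the training data, the $t$th correction in (4) has mean

$$\int\Omega_t\Big(\prod_{j<t}\hat w_jg_j\Big)F_t, \tag{15}$$

where

$$F_t=\hat w_t\big\{g_t(T_t^0-\hat T_t)(\hat w_t'\hat g_t-1)+\hat w_t'\hat G_t(g_t-\hat g_t)\big\}.$$

The functions $\hat w_1,\dots,\hat w_t,\hat w_t',\hat g_t$ and the pair $(T_t^0-\hat T_t,\hat G_t)$ are mutually independent. Taking expectations and rearranging,

$$EF_t=(1+u_t)u_tz_t-(E\hat w_t)^2\,(g_tz_t-E\hat G_t)(g_t-E\hat g_t). \tag{16}$$

Now $z_t=T_t+ER_t-E\hat T_t$, and $E\hat T_t$ is a polynomial on each cell of side $\xi_t$, because the grids are nested. On such a cell, $z_t$ is within $\lesssim\xi_t^{\gamma_t}+b_t$ of a polynomial of coordinate degree $k$. Likewise, $g_t$ is within $O(\xi_t^{\alpha_t})$ of one. Their product has coordinate degree $2k$, so Lemma 3 gives

$$\|g_tz_t-E\hat G_t\|_\infty\lesssim\xi_t^{\gamma_t}+b_t+\xi_t^{\alpha_t}\eta_t^{\gamma_t},\qquad\|g_t-E\hat g_t\|_\infty\lesssim\xi_t^{\alpha_t}.$$

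By (16), the expectation of (15) differs from the $t$th term of (14) by

$$\lesssim\ \eta_t^{\alpha_t}(\eta_t^{\gamma_t}+b_t)\sum_{j\le t}\eta_j^{\alpha_j}+\xi_t^{\alpha_t}\big(\xi_t^{\gamma_t}+b_t+\xi_t^{\alpha_t}\eta_t^{\gamma_t}\big).$$

Summing over $t$ and using $\xi_t\le\eta_t$ proves the bias bound in (6).

### B.5 Variance after correction

Put $\Delta_t=1+1/(n\xi_t^{d_t})$. Lemma 3 gives

$$V(\hat g_t)\lesssim1,\qquad S(\hat g_t)\lesssim\Delta_t,\qquad V(\hat G_t)\lesssim v_t,\qquad S(\hat G_t)\lesssim v_t\Delta_t .$$

The function multiplying $\Omega_t$ in (15) is a sum of two products $FF'$ of independent factors. The factor $F$ is $g_t(T_t^0-\hat T_t)$ or $\hat G_t$, and has $\|EF\|_\infty\lesssim1$ and $V(F)\lesssim v_t$. The factor $F'$ contains $\hat g_t$ once, together with inverse-density estimates. Start from $\hat g_t$ and apply (7) once for each such estimate. This shows that $V(F')\lesssim1$, and independence gives $S(F')\lesssim\Delta_t$. A last use of (7) bounds the variance of (15) by

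$$\lesssim h^{-qt}v_t\Delta_t/n=h^{-q\tau}\Delta_t/n .$$

It remains to bound the variance due to the evaluation half. Given $H_t$, the part of $C_t$ outside the integral has second moment $\lesssim h^{-q}v_t\Delta_t$. For the integral, condition on $\omega=K_t\hat w_t\hat w_t'\hat G_t$, which is independent of $\hat g_t$. The second inequality in (9) gives

$$E\Big(\int\omega\hat g_t\,da_t\Big)^2\lesssim\Big(1+\frac1{n\xi_t^{d_t-q}}\Big)E\int\omega^2\,da_t\lesssim h^{-q}v_t\Delta_t .$$

The earlier weights contribute a factor $h^{-q(t-1)}$. Thus the $t$th correction has second moment $\lesssim h^{-q\tau}\Delta_t$. Together with (5) and the law of total variance, this proves (6). ∎

## C Upper bound and weak convergence (Theorems 2 and 3)

The map $b\mapsto\int m(b\cdot\phi)\phi\lambda$ has a uniformly positive definite Jacobian on $\|b\|\le M+1$. Hence $\|\hat\beta-\beta\|\le C\|\hat U-U\|$. For (S), the smoothing bias is $O(h^s)$. In both cases it suffices to study $\hat U$.

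*Proof of Theorem 2.* By construction, $\xi_t^{\sigma_t}\le n^{-(1-\kappa)\rho}$. For $j\le t$,

$$\frac{\alpha_j}{d_j}+\frac{\sigma_t}{d_t}\ge\frac{q\rho}{d_t}+\frac{(d_t-q)\rho}{d_t}=\rho .$$

So the bias in (6) is $\lesssim n^{-(1-\kappa)\rho}$. Since $h^{-q\tau}=n^{\nu\rho}$, the variance is

$$\lesssim n^{-1+\nu\rho}+\sum_tn^{-2+\nu\rho+\rho d_t/\sigma_t}\lesssim n^{-2\rho},$$

by (3). This proves the risk bound. Since $\kappa$ is arbitrary, Theorem 1 gives the last assertion. ∎

*Proof of Theorem 3.* Given its training data, the average of $\hat D_1-D_1$ over an evaluation half has mean $R_0$. Its expected conditional variance is $O(E(\hat D_1-D_1)^2/n)$. For each stated bandwidth, (5) and the choice of $\kappa$ therefore give

$$E\Big|\hat U-\frac1n\sum_{i=1}^nD_1(Z_i)\Big|=o\big((nh^{q\tau})^{-1/2}\big)$$

uniformly over the model. Also $ED_1=U$, $ED_1^2=O(h^{-q\tau})$ and $|D_1|=O(h^{-q\tau})$. The risk bounds follow. The central limit theorem and the inverse function theorem give the limit in (i).

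For (ii), $D_1$ is affine in $Y$ given $X_\tau$, with slope $\prod_tK_t/g_t$. Its variance is thus of exact order $h^{-q\tau}$. Lindeberg's condition holds because $nh^{q\tau}\to\infty$. The smaller bandwidth makes the smoothing bias negligible.

In both cases, Chebyshev's inequality shows that the sample covariance of $D_1$ has error $o_P(h^{-q\tau})$. By (5), replacing $D_1$ with $\hat D_1$ changes it by $o_P(h^{-q\tau})$. ∎

## D Minimax lower bound (Theorem 1)

We use Le Cam's method. Suppose $\psi$ is constant under each of two priors, and the two mixture laws of the sample have total variation distance at most $1/2$. Then $\mathcal R_n$ is at least a fixed multiple of the difference between the two values of $\psi$. We treat the three terms of (3) in turn, after a lemma and a common construction.

### D.1 Matching moments on two hyperplanes

In a monomial in $r_1,\dots,r_J,y_1,\dots,y_J$, call $y_i$ *lone* if its exponent is one and $r_i$ is absent. Call a monomial *admissible* if it has no lone variable.

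**Lemma 4.** Fix $N\ge1$ and put $J=3N$. There are $y_*>0$ and two probability laws on $[1/2,3/2]^J\times[-1,1]^J$ with the following properties. The first is supported on $\sum_iy_i=0$, and the second on $\sum_iy_i=y_*$. They give the same expectation to every admissible monomial of degree at most $N$.

*Proof.* We first show that these monomials are linearly independent on $\sum_iy_i=0$. Otherwise some combination of them equals $(\sum_iy_i)\,\mathsf R$, for a nonzero polynomial $\mathsf R$ of degree less than $N$.

Write each monomial of $\mathsf R$ as an admissible core times $\prod_{i\in I}y_i$, where $I$ indexes its lone variables. Let $j$ be the largest $|I|$ that occurs, and fix a core that occurs with $|I|=j$. Let $\mathcal J$ be the set of indices absent from that core. Then $|\mathcal J|\ge2N>2j$. For $I\subset\mathcal J$ of size $j$, let $F(I)$ be the corresponding coefficient of $\mathsf R$.

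Take $I'\subset\mathcal J$ of size $j+1$. The core times $\prod_{i\in I'}y_i$ is not admissible, so its coefficient in $(\sum_iy_i)\mathsf R$ is zero. Removing a factor from the core would leave at least $j+1$ lone variables, and no such monomial occurs in $\mathsf R$. Hence

$$(\mathcal UF)(I'):=\sum_{i\in I'}F(I'\setminus\{i\})=0 .$$

The operator $\mathcal U$ is injective here (Gottlieb, 1966). Indeed, counting subsets shows that $\mathcal U^*\mathcal U-\mathcal U\mathcal U^*$ is $|\mathcal J|-2j$ times the identity on functions of $j$-subsets. So $F=0$, a contradiction.

Let the first law be uniform on $r\in[1/2,3/2]^J$, $y\in[-1/2,1/2]^J$, $\sum_iy_i=0$, with expectation $E_0$. Let $\mathbf m$ list the admissible monomials of degree at most $N$, including the constant. Put

$$\mathbf A_z=E_0\big[\mathbf m(r,y+z\mathbf 1/J)\,\mathbf m(r,y)^\top\big].$$

Linear independence makes $\mathbf A_0$ invertible. As $z\to0$, the function $\mathbf m^\top\mathbf A_z^{-1}E_0\mathbf m$ tends uniformly to one, so it is positive for some small $z=y_*>0$. Reweight the first law by this function and translate $y$ by $y_*\mathbf 1/J$. The resulting measure has moment vector $E_0\mathbf m$, and in particular total mass one. ∎

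### D.2 A family of longitudinal laws

Fix a visit $t$, and write $d=d_t$ and $\sigma=\sigma_t$. Let $\chi$ be a smooth, odd, $1$-periodic function that vanishes to infinite order at the integers and satisfies

$$\chi(x)^2+\chi(x+1/4)^2=1. \tag{17}$$

One choice is $\chi=\sin(2\pi\Theta)$, where $\Theta$ is smooth, odd, flat at zero, and satisfies $\Theta(x+1/4)=\Theta(x)+1/4$. If $q\ge1$, put $\chi_0=1$. If $q=0$, let $\chi_0(a_t)$ equal $1$ and $-1$ at two treatment levels and zero elsewhere.

**The partition.** Let $\ell$ be the first coordinate of $L_t$. Let $x_2,\dots,x_d$ be the other continuous coordinates of $X_t$, read modulo one. Fix $J\ge1$, and take $1/\xi$ to be a multiple of $2^dJ$.

Divide the range of $\ell$ into layers of width $2J\xi$. Assign the shifts $e\in\{0,1/4\}^{d-1}$ to the layers equally often. In a layer with shift $e$, cut $\ell$ at the multiples of $\xi$, and cut $x_j$ where $x_j/\xi+e_j$ is an integer. On that layer set

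$$\zeta=\chi_0(a_t)\,\chi(\ell/\xi)\prod_{j=2}^d\chi(x_j/\xi+e_j).$$

Within a layer, the cubes form *rows* of $2J$ along $\ell$. A *block* is the union of the rows that differ only in $a_t$.

**The perturbation.** Give each row parameters $r_i\in[1/2,3/2]$, $y_i\in[-1,1]$ and $\varsigma_i\in\{-1,1\}$ for $i\le J$. We require the $r_i$ to agree across the rows of a block, and $\bar y=\sum_iy_i$ to be the same in all rows. Let $\delta_g=c_0\xi^{\alpha_t}$ and $\delta_Q=c_0\xi^{\gamma_t}$ for a small constant $c_0$. On cube $i\le J$ of a row, set

$$p_t=r_i,\qquad g_t=1+\delta_g\varsigma_i\zeta,\qquad\mu=\delta_Q\frac{y_i}{r_i}\big(\varsigma_i\zeta-\delta_g\zeta^2\big).$$

On cube $J+i$, set $p_t=2-r_i$, $g_t=1$ and $\mu=0$.

These are valid conditional densities. The function $p_t$ does not depend on $a_t$ and integrates to one over $\ell$. The function $\zeta$ integrates to zero over $a_t$ in each cube.

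Integrating $\mu p_t$ over $\ell$ removes the term linear in $\zeta$. Summing the other term over the layers, and using (17), gives

$$\int\mu p_t\,d\ell=-\frac{\bar y\,\delta_g\delta_Q}{2^{d+1}J}\,\chi_0(a_t)^2. \tag{18}$$

This expression does not depend on any continuous coordinate, and depends on the row parameters only through $\bar y$.

**The outcome.** Let $B(\bar a)$ be smooth with $|B|\le1$, and let $Y$ take the values $m(0)\pm1$. We connect $\mu$ to $Y$ in one of two ways.

- *Direct.* The conditional mean of $Y$ is $m(0)+B(\bar A)\mu(X_t)$. Put $G=B(\bar A)\{Y-m(0)\}$ and $c_1=1$.
- *Relayed, for $t<\tau$.* The first coordinate $\ell'$ of $L_{t+1}$ has conditional density $1+G\mu(X_t)$, where $G=\operatorname{sign}(\ell'-1/2)$. The conditional mean of $Y$ is $m(0)+B(\bar A)(\ell'-1/2)$. Put $c_1=1/4$.

All remaining conditional densities are uniform. In both cases $Q_t=m(0)+c_1B\mu$. By (18),

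$$Q_j=\theta=m(0)-\frac{c_1\bar y\,\delta_g\delta_Q}{2^{d+1}J}\,B\chi_0^2\qquad\text{for all }j<t. \tag{19}$$

Let $P^\circ$ be the law with $p_t=g_t=1$ and $\mu=0$. Under $P^\circ$, $|G|\le1$ and $E[G\mid X_t]=0$. The likelihood ratio of one observation is $p_tg_t(1+G\mu)$. On cube $i\le J$ it equals

$$r_i+\varsigma_i\big\{\delta_g\zeta\,r_i+G\delta_Q\zeta(1-\delta_g^2\zeta^2)\,y_i\big\}, \tag{20}$$

and on cube $J+i$ it equals $2-r_i$.

**Membership in the model.** The perturbations of $g_t$ and $\mu$ vanish to infinite order on cube boundaries. Their derivatives of order $j$ are $O(c_0\xi^{\alpha_t-j})$ and $O(c_0\xi^{\gamma_t-j})$, respectively. We use two versions of the construction.

The *global version* has a fixed $B$, scaled to have small Hölder norms. It is relayed if $t<\tau$ and direct if $t=\tau$. The later regressions are then fixed smooth functions, and the earlier ones are given by (19). So the laws lie in the model for small $c_0$ and $\xi$.

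For (S), choose $B(\bar a^0)\neq0$. For (C), choose $B$ and $\chi_0$ so that

$$c^\top\Big(\int\phi\phi^\top\lambda\Big)^{-1}\int B\chi_0^2\phi\lambda\ne0 .$$

This is possible because $c^\top(\int\phi\phi^\top\lambda)^{-1}\phi\lambda$ is not identically zero. By the inverse function theorem at $\beta=0$, the coefficient exists and is small. For either target, two distinct fixed values of $\bar y$ give values of $\psi$ that differ by order $\xi^\sigma$.

The *local version* is used for (S) when $s\ge\sigma$. It is direct, with

$$B(\bar a)=B_0\big((\bar a-\bar a^0)/h\big),\qquad h=\xi^{\sigma/s}\ge\xi,$$

where $B_0$ is a smooth compactly supported bump with $B_0(0)\neq0$. Since $h\ge\xi$, $Q_t$ is $\gamma_t$-smooth. The later regressions equal $Q_t$, and are smooth enough because $\gamma_j\le\gamma_t$ for $j>t$. By (19), the earlier regressions and $\theta$ are bumps of width $h$ and height of order $h^s$. They are smooth enough because $s\ge\gamma_j$. The separation in $\psi$ is again of order $\xi^\sigma$.

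### D.3 The first term of (3)

Take all covariates and treatments uniform, and let $Y=m(0)\pm1$. Compare the conditional means $m(0)$ and $m(0)+bB(\bar A)$.

For (C), use a fixed $B$ as above with $\chi_0^2$ replaced by one, and $b=c_0n^{-1/2}$. For (S), use a bump of width $h=n^{-1/(2s+q\tau)}$ and $b=c_0h^s$, which Assumption 3 permits. In both cases the Kullback–Leibler divergence between the samples is $O(c_0^2)$. Thus $\mathcal R_n$ is at least a constant times $n^{-1/(2+\nu)}$.

### D.4 The second term of (3)

This term is at least the first if $d/\sigma\le2+\nu$. If $q=0$, it is at least the smaller of the other two. We may therefore assume $q\ge1$ and $d/\sigma>2+\nu$.

Use the global version for (C) and the local version for (S). Then $E^\circ G^2=O(\xi^{\nu\sigma})$. Choose $\xi^\sigma\asymp n^{-2/(2+\nu+d/\sigma)}$, so that $n\xi^d\to0$.

Take $J=1$ and $r_1=1$, with independent uniform signs across the rows. Set $y_1=1$ everywhere under one prior and $y_1=-1$ under the other. Every cube has probability $\xi^d$ under every law in these priors. Given the cube of each observation, the mixtures factor over cubes.

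Consider a perturbed cube that contains $j$ observations. Expand the product of (20) and average over the sign. A surviving term differs between the priors only if it has an odd number of factors $G\delta_Q\zeta(1-\delta_g^2\zeta^2)$. It must then also have an odd number of factors $\delta_g\zeta$. The two likelihoods therefore differ by at most

$$2\cdot3^j\,\delta_g\delta_Q\,\mathbf 1\{j\ge2\}\sum_{i\text{ in the cube}}|G_i| .$$

Both likelihoods are at least $2^{-j}$. Squared Hellinger distance is subadditive over products, so the squared distance between the mixtures is at most

$$C\delta_g^2\delta_Q^2\;nE^\circ G^2\;E\big[C^{N'}\mathbf 1\{N'\ge1\}\big],\qquad N'\sim\mathrm{Binomial}(n-1,\xi^d).$$

This is $O(c_0^4n^2\xi^{2\sigma+\nu\sigma+d})=O(c_0^4)$. For small $c_0$, Le Cam's method gives a lower bound of order $n^{-2/(2+\nu+d/\sigma)}$.

### D.5 The third term of (3)

Use the global version for both targets. Fix $\kappa'>0$, an integer $N>1/\kappa'$, and $J=3N$. Choose $\xi\asymp n^{-(1+\kappa')/(d-q)}$.

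Independently for each block, draw $(r,y)$ from one of the two laws in Lemma 4, and draw independent uniform signs. Use these parameters in every row of the block. The two laws define two priors, with $\bar y=0$ and $\bar y=y_*$.

Each block has probability $2J\xi^{d-q}$, whatever its parameters. Given the block of each observation, the mixtures factor over blocks.

Suppose a block contains at most $N$ observations. By (20), its likelihood is a polynomial in $(r,y)$ of degree at most $N$. After averaging over the signs, only terms with an even power of each $\varsigma_i$ remain. If $y_i$ occurs exactly once in such a term, another factor $\varsigma_i$ must come from $\varsigma_i\delta_g\zeta r_i$. So every remaining monomial is admissible. By Lemma 4, the two mixture likelihoods of the block are equal.

The total variation distance is therefore at most the probability that some block contains more than $N$ observations. That probability is at most

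$$n\,(2Jn\xi^{d-q})^N=O(n^{1-\kappa'N})\to0 .$$

Hence $\mathcal R_n$ is at least a constant times $\xi^\sigma\asymp n^{-(1+\kappa')\sigma/(d-q)}$. The visit $t$ and the number $\kappa'>0$ were arbitrary. Together with D.3 and D.4, this proves Theorem 1. ∎
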